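# Logarithmic Lookahead is Optimal for Learning Sparse Two-Layer Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-layer networks with sparse input weights can be estimated from a number of samples logarithmic in the input dimension $d$. The computation this takes has not been determined, even for Gaussian inputs. For width $m$, the known lower bound is $d^{\Omega(\log m)}$, while the exponents of known algorithms grow with the sparsity, with the inverse accuracy, or linearly with $m$. We show that the right exponent is $k=\lfloor\log_2 m\rfloor+1$.

Our model has arbitrary unknown Lipschitz activations, $\ell_1$-bounded weights, noisy labels, and Gaussian inputs whose covariance is unknown and possibly singular. At any fixed sparsity and accuracy, forward selection with $k$ variables per step learns every such network from $O(\log d)$ samples in time $O(d^k\log d)$. No non-degeneracy condition is needed. For small enough target error, the statistical query complexity is $\Theta(d^k)$, and the problem is at least as hard as detecting noisy parities of $k$ bits. For bias-free ReLU networks with $s$ inputs per neuron and isotropic data, we reach error $\varepsilon$ in time $d^{k+1}(ms/\varepsilon)^{O(m)}\log d$, which improves on $(dm/\varepsilon)^{O(m)}$.

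## 1 Introduction

A two-layer network with sparse input weights performs nonlinear variable selection. The statistical side of this is well understood: under $\ell_1$ constraints, the sample size needs to grow only logarithmically with the input dimension [Bac17, KB16]. The estimators behind these guarantees, however, require solving nonconvex problems. Bach [Bac17] left the existence of tractable alternatives open, and recent sampling methods achieve the statistical and the computational guarantee only separately [MB24].

Some cost is unavoidable. Goel et al. [GGJ+20] constructed networks with $m$ neurons, each reading $\log_2 m$ Gaussian inputs, whose correlational query complexity is $d^{\Omega(\log m)}$. The known upper bounds are far from this. Regression on all low-degree monomials reaches error $\varepsilon$ in time $d^{O(1/\varepsilon^2)}$, and a search over neurons with $s$ inputs visits $\binom ds$ supports. For bias-free ReLU networks with noisy labels, the best bound is $(dm/\varepsilon)^{O(m)}$ [DK24], and correlational algorithms need an exponent linear in $m$ when the weights are dense [DKKZ20]. For sparse networks with general activations, we know of no earlier bound whose exponent depends on the width alone. This leaves a basic question:

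> *How much computation does it take to learn a sparse network of width $m$?*

For Gaussian inputs, we determine the exponent of $d$ exactly in the statistical query (SQ) model. The reason is structural. To hide a variable from all interactions of order at most $q$, a network must spend $2^q$ neurons. We prove a quantitative form of this fact that does not depend on the dimension, the covariance, or the conditioning of the weights. With $k=\lfloor\log_2 m\rfloor+1$, our results are as follows.

- Theorem 5.1 shows that whenever a set of variables fails to explain the network, adding at most $k$ further variables gives a definite improvement. Theorem 5.2 deduces that forward selection learns the network from $F\log d$ samples in time $Fd^k\log d$. The factor $F$ is independent of $d$ and $m$, and is polynomial in the sparsity at fixed accuracy.

- Theorem 3.1 gives an SQ lower bound with the same exponent $k$. Proposition 3.2 gives a reduction from sparse noisy parity, which applies to all algorithms.

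- For bias-free ReLU networks, Theorem 5.4 makes the dependence on $1/\varepsilon$ polynomial for each width. The exponent $O(m)$ of [DK24] then falls only on $ms/\varepsilon$, and the exponent of $d$ is at most $\log_2 m+2$.

### 1.1 Related Work

**Learning two-layer networks.** The closest algorithm is that of Diakonikolas and Kane [DK24]. The last two steps of our Algorithm 2 are theirs, and Lemma B.3 is a variant of their moment bound. Bias-free ReLU networks with positive output weights are now learnable in polynomial time [DDWZ26, Zhe26]. With exact labels, homogeneous ReLU networks are learnable in time polynomial in $d$ and exponential in the other parameters [CKM21]. These results do not cover signed output weights together with general label noise. Our hard instances refine the sign-pattern construction of [GGJ+20], using periodic activations as in [SVWX17].

**Sparse index models and juntas.** Vural and Erdogdu [VE24] select variables by comparing gradients at shrunken coordinate vectors. They treat polynomial single-index models, and multi-index models with a non-degenerate second Hermite component. Their device of damping higher-order terms by a small shrinkage factor is used in Lemma B.2. For one neuron with isotropic inputs, [VE24, CWL+25] have a much sharper dependence on sparsity than ours. For a given junta, the query complexity is governed by leap exponents [AAM23, JMS24]. Our theorem bounds such an exponent uniformly over all networks of a given width. The use of an $\ell_1$ bound to guarantee greedy progress is classical [BCDD08].

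**Monomials of small support.** It is known from polynomial identity testing that a nonzero sum of few powers of linear forms contains a monomial with logarithmically many variables [ASS13, FS13]. It is also known that $x_1\cdots x_k$ requires exactly $2^{k-1}$ $k$th powers [RS11]. These statements concern exact vanishing, whereas a learner needs a coefficient large enough to detect. Quantitative relatives appear in population recovery [WY16, LZ15], where the atoms lie on the Boolean cube and are therefore separated. Our atoms can be arbitrarily close.

## 2 Preliminaries

**Notations.** We write $[d]=\{1,\dots,d\}$ and $\mathbb N=\{0,1,\dots\}$. A multi-index $\alpha$ has degree $|\alpha|=\sum_i\alpha_i$ and support size $\|\alpha\|_0$. We set $u^\alpha=\prod_iu_i^{\alpha_i}$, with $0^0=1$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, the Frobenius norm of a tensor, and the $L^2$ norm of a function under the input distribution. Running times count real arithmetic operations, and we treat singular value decomposition as a polynomial-time step.

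**Statistical model.** We observe independent copies of $(x,y)$, where
$$x\sim\mathcal N(0,\Sigma),\qquad \max_i\Sigma_{ii}\le1,\qquad \mathbb E[y\mid x]=f(x),\qquad \mathbb Ey^4\le\kappa^4 .$$
Here $\kappa\ge1$ is a known constant, on which $O(\cdot)$ may depend. The model includes exact labels, additive noise, and binary labels. To *learn $f$ to error $\varepsilon$* is to output a function $\hat f$ with $\|\hat f-f\|\le\varepsilon$.

**Sparse two-layer networks.** The class $\mathcal F(m,s)$ consists of the functions
$$f(x)=\sum_{j=1}^m a_j\,g_j(\langle w_j,x\rangle),\qquad \sum_j|a_j|\le1,\qquad w_j^\top\Sigma w_j\le1,\qquad \|w_j\|_1^2\le s,$$
where each $g_j:\mathbb R\to\mathbb R$ is 1-Lipschitz. The activations are unknown and may differ, so biases are included. When $\Sigma=I$, every unit vector with at most $s$ nonzero entries is an admissible weight.

Throughout, $d\ge2$, $s\ge1$, $\varepsilon\in(0,1/2]$, and
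$$k=\lfloor\log_2m\rfloor+1,\qquad D=\lceil4/\varepsilon^2\rceil,\qquad \ell=\min\{k,D\},\qquad \gamma=(4D^2s)^{-4D^2}.$$
Thus $2^{k-1}\le m<2^k$.

**Definition 2.1 (Explained energy).** For $J\subseteq[d]$, let $f_J$ be the $L^2$ projection of $f$ onto the polynomials of degree at most $D$ in $(x_i)_{i\in J}$. The energy explained by $J$ is $V(J)=\|f_J\|^2$.

## 3 The Cost of Hidden Interactions: SQ Lower Bounds

A statistical query of tolerance $\tau$ specifies a function $\phi$ with values in $[-1,1]$ and receives $\mathbb E\phi(x,y)$ up to an adversarial error $\tau$ [Kea98]. We define the *cost* of $Q$ such queries as $Q/\tau^2$.

**Theorem 3.1.** *Let $\Sigma=I$, let $1\le q\le\min\{s,d\}$ be an integer, and suppose that either*

*(a) $q=k$ and $\varepsilon\le1/(10m)$, or*

*(b) $q\le k-1$ and $\varepsilon\le1/\big(10\sqrt{q\log(4q)}\big)$.*

*Every SQ algorithm that learns $\mathcal F(m,s)$ to error $\varepsilon$ with probability $2/3$ has cost at least $\frac23\binom dq-1$. This holds already for labels in $\{\pm1\}$ and neurons with at most $q$ inputs.*

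Part (a) gives the exact exponent at high accuracy. Part (b) covers wide networks at moderate accuracy: for $s\ge k$, it shows that the exponent is at least $\min\{k-1,\tilde\Omega(\varepsilon^{-2})\}$. The next statement applies outside the SQ model.

**Proposition 3.2.** *In case (a), suppose that a learner runs in time $T$, succeeds with probability $2/3$, and outputs a hypothesis that can be evaluated in time $T$. Then a parity of $k$ out of $d$ uniform bits, with noise rate $1/4$, can be distinguished from random labels with constant advantage in time $\mathrm{poly}(m)\,(T+d)$.*

The best known algorithms for this parity problem take time $d^{\Theta(k)}$; see [Val15]. Under the standard conjecture that $d^{\Omega(k)}$ is necessary, no learner has exponent $o(\log m)$.

## 4 Learning Procedure: Lookahead as Variable Selection

**Intuition.** Let $\Sigma=I$ and ignore the Lipschitz constraint for a moment. A single neuron cannot hide its inputs, since its conditional mean given any relevant coordinate is non-constant. Two neurons can, because
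$$4x_1x_2=(x_1+x_2)^2-(x_1-x_2)^2 .$$
Neither variable is useful alone, so a greedy method must examine pairs. In the same way, $2^{q-1}$ neurons produce $x_1\cdots x_q$, which forces the examination of $q$-tuples. We will show that no network hides its variables more economically. It is then enough to look ahead by $k$ variables.

> **Algorithm 1: Forward selection with lookahead**
>
> 1. Set $J=\emptyset$.
> 2. Repeat at most $R=\lfloor2/\gamma\rfloor+1$ times:
>    - Draw $B$ fresh batches of $n_0$ samples.
>    - For every $S\subseteq[d]$ with $|S|\le\ell$, fit a polynomial of degree at most $D$ in the variables $J\cup S$ to each batch by least squares. Let $\hat V(J\cup S)$ be the median, over batches, of the mean squared fitted value.
>    - Choose $S$ maximizing $\hat V(J\cup S)$. If $\hat V(J\cup S)-\hat V(J)<3\gamma/4$, leave the loop. Otherwise set $J\leftarrow J\cup S$.
> 3. Return the least squares polynomial of degree at most $D$ in the variables $J$, fitted to one fresh batch.

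The values of $B$ and $n_0$ are set in Appendix C. The algorithm uses neither the covariance nor the activations.

**The ReLU case.** Regression of degree $D$ makes Algorithm 1 exponential in $1/\varepsilon$. This can be avoided for bias-free ReLU networks with $\Sigma=I$, where we may assume $\|w_j\|=1$ by homogeneity. Define
$$P_t=\sum_ja_jw_j^{\otimes t},\qquad P(\alpha)=\sum_ja_jw_j^\alpha,\qquad \mathcal T=\{1\}\cup\{2,4,\dots,2m\}.$$
The entries of $P_t$ are the numbers $P(\alpha)$ with $|\alpha|=t$. They can be estimated from data when $t=1$ or $t$ is even. The thresholds $\theta$ and $\delta$ below are set in Appendix D.

> **Algorithm 2: Screening for ReLU networks**
>
> 1. Estimate $P(\alpha)$ within $\theta$ for all $\alpha$ with $\|\alpha\|_0\le k+1$ and $|\alpha|\in\{1\}\cup\{2,4,\dots,8m\}$. Let $J$ be the union of the supports of those $\alpha$ whose estimate has magnitude at least $2\theta$.
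> 2. For $t\in\mathcal T$, estimate within $\delta$ the entries of $P_t$ whose indices all lie in $J$. Set the other entries to zero.
> 3. Flatten these tensors along one mode and concatenate them into a matrix with $d$ rows. Let $U$ be the span of its top $m$ left singular vectors, omitting any with singular value zero.
> 4. Estimate and return the projection of $f$ onto polynomials of degree at most $D$ in the component of $x$ in $U$.

## 5 Main Results

### 5.1 Learning Networks with Arbitrary Activations

We first state the structural result.

**Theorem 5.1.** *Let $f\in\mathcal F(m,s)$ and $J\subseteq[d]$. If $\|f-f_J\|^2\ge\varepsilon^2/2$, then there is a set $S\subseteq[d]$ with $|S|\le\ell$ such that*
$$V(J\cup S)-V(J)\ge\gamma .$$

The gain $\gamma$ depends only on $s$ and $\varepsilon$. In particular, it does not deteriorate when neurons nearly cancel or inputs are nearly collinear.

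**Theorem 5.2.** *There is $F=(s/\varepsilon)^{O(\varepsilon^{-6})}$ such that the following holds for every covariance in the model and every $f\in\mathcal F(m,s)$. With probability at least $9/10$, Algorithm 1 learns $f$ to error $\varepsilon$, using at most*
$$F\log d\ \text{ samples}\qquad\text{and}\qquad Fd^{\ell}\log d\ \text{ time}.$$
*When $\Sigma=I$, it can be implemented with $Fd^\ell$ statistical queries of tolerance $1/F$.*

Since $\ell\le k$, combining this with Theorem 3.1(a) answers the question of Section 1.

**Corollary 5.3.** *Fix $m$, $s\ge k$ and $\varepsilon\le1/(10m)$, and let $\Sigma=I$. As $d\to\infty$, the least SQ cost of learning $\mathcal F(m,s)$ to error $\varepsilon$ is*
$$\Theta\big(d^{\lfloor\log_2m\rfloor+1}\big).$$

The cost is linear in $d$ for one neuron, quadratic for two or three, and cubic for four to seven. For wider networks at a given accuracy, Theorem 3.1(b) shows that the exponent $\ell$ remains optimal up to a factor $O(\log(1/\varepsilon))$.

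### 5.2 Learning ReLU Networks

**Theorem 5.4.** *Let $\Sigma=I$ and $f(x)=\sum_{j=1}^ma_j\max\{0,\langle w_j,x\rangle\}$, where $\sum_j|a_j|\le1$ and each $w_j$ is a unit vector with at most $s$ nonzero entries. With probability at least $9/10$, Algorithm 2 learns $f$ to error $\varepsilon$, using*
$$(ms/\varepsilon)^{O(m)}\log d\ \text{ samples}\qquad\text{and}\qquad d^{k+1}(ms/\varepsilon)^{O(m)}\log d\ \text{ time}.$$

For $s=d$, this recovers the bound of [DK24]. When $m\le\log d$ and both $s$ and $1/\varepsilon$ are polylogarithmic in $d$, it improves the time from $d^{O(\log d)}$ to $d^{O(\log\log d)}$.

The exponents of $d$ and $s$ both have the right order for correlational algorithms. The sparse instances of [GGJ+20] require $d^{\Omega(\log m)}$, and the dense instances of [DKKZ20], placed on $s$ coordinates, require $s^{\Omega(m)}$ for fixed $m$ and large $s$. The two lower bounds thus measure separate costs: finding the variables, and learning the network once they are found.

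## 6 Technicalities Around Lookahead

**First difficulty: near cancellation.** Up to normalization, the Hermite coefficients of $f$ of a given degree are moments $\sum_jc_ju_j^\alpha$ of a signed measure with $m$ atoms. The algebraic argument of [FS13] finds a nonzero coefficient of small support by taking an extremal monomial. That coefficient can be arbitrarily small.

We instead maximize the magnitude of a moment after charging a fixed factor for each variable it uses. If the maximizer used $k$ variables, deleting some of them and doubling the exponents of others would produce a diagonally dominant moment matrix of size $2^k$. Its rank would then exceed $m$ (Lemma B.1).

**Second difficulty: unrelated degrees.** This matrix mixes moments of different degrees. With unknown activations, the weights $c_j$ change from one degree to the next, so the argument must stay within a single degree. Dividing each atom by one of its coordinates achieves this without adding atoms, but the resulting atoms may be unbounded.

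We discard the atoms for which that coordinate is at most $\eta$ in magnitude, and shrink the remaining ones by the same $\eta$. In degree $t$, both resulting errors are at most $\eta^t$, while the signal is of order at least $\eta^{t-1}$ (Lemma B.2).

**Third difficulty: correlated inputs.** The residual $f-f_J$ involves $2m$ ridge directions, and treating it as a new network would lose one in the exponent. We instead split each input into its linear prediction from $J$ and a remainder. A coefficient containing a remainder is the same for $f$ as for $f-f_J$. Lemma B.2 keeps one chosen coordinate in the support, so we can retain a remainder and work with the original $m$ atoms.

## 7 Discussion

Under Gaussian inputs, each doubling of the width raises the exponent of learning a sparse two-layer network by exactly one. The scope of this conclusion is limited in several ways.

- It does not extend to all input distributions or to deeper networks. On the uniform cube $[0,1]^d$, the single neuron $\cos(2\pi\sum_{i\in S}x_i)$ has mean zero in each of its variables, so the proof of Theorem 3.1 gives exponent $|S|$. Passing Gaussian inputs through their distribution function gives the same exponent with two hidden layers and $|S|+1$ neurons.
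- Our lower bounds use noisy binary labels. With exact labels or independent additive noise, transforming the label can reveal more [CKM21]. Our upper bounds hold there, but we do not know whether they are tight for general activations.
- The factor $F$ is very large, and we have not optimized it. We also do not know whether Theorem 5.4 extends to biases or to unknown covariance.

## References

[AAM23] E. Abbe, E. Boix-Adserà, T. Misiakiewicz. SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. COLT 2023.

[ASS13] M. Agrawal, C. Saha, N. Saxena. Quasi-polynomial hitting-set for set-depth-Δ formulas. STOC 2013.

[Bac17] F. Bach. Breaking the curse of dimensionality with convex neural networks. JMLR, 2017.

[BCDD08] A. Barron, A. Cohen, W. Dahmen, R. DeVore. Approximation and learning by greedy algorithms. Annals of Statistics, 2008.

[CKM21] S. Chen, A. Klivans, R. Meka. Learning deep ReLU networks is fixed-parameter tractable. FOCS 2021.

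[CWL+25] S. Chen, B. Wu, M. Lu, Z. Yang, T. Wang. Can neural networks achieve optimal computational-statistical tradeoff? An analysis on single-index model. ICLR 2025.

[DDWZ26] I. Diakonikolas, J. Diakonikolas, P. Wang, N. Zarifis. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940.

[DK24] I. Diakonikolas, D. Kane. Efficiently learning one-hidden-layer ReLU networks via Schur polynomials. COLT 2024.

[DKKZ20] I. Diakonikolas, D. Kane, V. Kontonis, N. Zarifis. Algorithms and SQ lower bounds for PAC learning one-hidden-layer ReLU networks. COLT 2020.

[FS13] M. Forbes, A. Shpilka. Explicit Noether normalization for simultaneous conjugation via polynomial identity testing. RANDOM 2013.

[GGJ+20] S. Goel, A. Gollakota, Z. Jin, S. Karmalkar, A. Klivans. Superpolynomial lower bounds for learning one-layer neural networks using gradient descent. ICML 2020.

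[Jan97] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[KB16] J. Klusowski, A. Barron. Risk bounds for high-dimensional ridge function combinations including neural networks. arXiv:1607.01434.

[Kea98] M. Kearns. Efficient noise-tolerant learning from statistical queries. JACM, 1998.

[LZ15] S. Lovett, J. Zhang. Improved noisy population recovery, and reverse Bonami–Beckner inequality for sparse functions. STOC 2015.

[MB24] C. McDonald, A. Barron. Rapid Bayesian computation and estimation for neural networks via log-concave coupling. arXiv:2411.17667.

[RS11] K. Ranestad, F.-O. Schreyer. On the rank of a symmetric form. Journal of Algebra, 2011.

[SVWX17] L. Song, S. Vempala, J. Wilmes, B. Xie. On the complexity of learning neural networks. NeurIPS 2017.

[Szö09] B. Szörényi. Characterizing statistical query learning: simplified notions and proofs. ALT 2009.

[Val15] G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. JACM, 2015.

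[VE24] N. M. Vural, M. A. Erdogdu. Pruning is optimal for learning sparse features in high-dimensions. COLT 2024.

[WY16] A. Wigderson, A. Yehudayoff. Population recovery and partial identification. Machine Learning, 2016.

[Zhe26] Z. Zheng. Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116.

## A Preliminaries for Proofs

### A.1 Hermite Expansion of the Network

Let $z\sim\mathcal N(0,I_d)$, let $h_t$ be the orthonormal Hermite polynomials, and set $h_\alpha(z)=\prod_ih_{\alpha_i}(z_i)$. Let $H_t(z)$ be the symmetric tensor such that, for unit vectors $u$,
$$\langle u^{\otimes t},H_t(z)\rangle=h_t(\langle u,z\rangle)=\sum_{|\alpha|=t}\sqrt{t!/\alpha!}\;u^\alpha h_\alpha(z).\tag{A.1}$$
We use the following standard facts [Jan97].

1. Every $G\in L^2$ equals $\sum_t\langle T_t,H_t\rangle$ for unique symmetric tensors $T_t$, and $\|G\|^2=\sum_t\|T_t\|^2$.
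2. For an orthogonal projector $\Pi$, conditioning on $\Pi z$ replaces each $T_t$ by $\Pi^{\otimes t}T_t$.
3. If $G$ is Lipschitz, then $\sum_tt\|T_t\|^2=\mathbb E\|\nabla G\|^2$.
4. A polynomial $\psi$ of degree at most $D$ satisfies $\mathbb E\psi^4\le9^D(\mathbb E\psi^2)^2$.

Represent the input as $x_i=\langle\xi_i,z\rangle$ with $\xi_i=\Sigma^{1/2}e_i$, and set $v_j=\sum_iw_{j,i}\xi_i$. Then $\|\xi_i\|\le1$ and $\|v_j\|\le1$. From now on, $T_t$ denotes the Hermite tensors of $f$ as a function of $z$. This function is 1-Lipschitz, so
$$\sum_{t\ge1}t\|T_t\|^2\le1,\qquad\sum_{t>D}\|T_t\|^2\le\varepsilon^2/4.\tag{A.2}$$
Neurons with $v_j=0$ contribute only to $T_0$. For the others, let $\bar v_j=v_j/\|v_j\|$. The map $r\mapsto g_j(\|v_j\|r)$ is $\|v_j\|$-Lipschitz, so fact 3 gives, for $t\ge1$,
$$T_t=\sum_jc_{j,t}\,\bar v_j^{\otimes t},\qquad|c_{j,t}|\le|a_j|\,\|v_j\|.\tag{A.3}$$
If $\Pi_J$ is the projector onto $\mathrm{span}\{\xi_i:i\in J\}$, then
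$$f_J=\sum_{t\le D}\langle\Pi_J^{\otimes t}T_t,H_t\rangle,\qquad V(J)=\sum_{t\le D}\|\Pi_J^{\otimes t}T_t\|^2.\tag{A.4}$$
In particular, $V$ is monotone and $V([d])-V(\emptyset)\le1$.

### A.2 Estimation Lemmas

**Lemma A.1.** *Fix $K\subseteq[d]$, $p\ge(|K|+1)^D$ and $\lambda\in(0,1/2]$. Let $\hat f$ be a least squares polynomial of degree at most $D$ in the variables $K$, fitted to $n_0\ge40\cdot9^Dp^2/\lambda^2$ samples. With probability at least $0.95$, we have $\|\hat f-f_K\|\le4\kappa\lambda$, and the mean squared fitted value is within $7\kappa^2\lambda$ of $V(K)$.*

*Proof.* Identify polynomials that agree on the support of $x$. The fit does not depend on the choice of basis, so we analyze it in an $L^2$-orthonormal basis $\psi$, which has at most $p$ elements. Let $b=\mathbb E[y\psi]$, so that $\|b\|^2=V(K)\le\kappa^2$. Let $G$ and $\hat b$ be the empirical means of $\psi\psi^\top$ and $y\psi$. By fact 4 and Cauchy–Schwarz,
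$$\mathbb E\|G-I\|^2\le9^Dp^2/n_0,\qquad\mathbb E\|\hat b-b\|^2\le\kappa^23^Dp/n_0 .$$
By Markov's inequality, $\|G-I\|\le\lambda$ and $\|\hat b-b\|\le\kappa\lambda$ hold together with probability at least $0.95$. On this event, the fitted coefficient vector $c=G^{-1}\hat b$ satisfies
$$\|c-b\|\le2\big(\|\hat b-b\|+\|(I-G)b\|\big)\le4\kappa\lambda .$$
The mean squared fitted value is $\langle c,\hat b\rangle$. It differs from $\|b\|^2$ by at most $\|c-b\|\|\hat b\|+\|b\|\|\hat b-b\|\le7\kappa^2\lambda$. ∎

**Lemma A.2.** *Let $\|\psi\|\le1$ and $\theta\in(0,1]$. One statistical query of tolerance $\theta^4/(16\kappa^4)$ determines $\mathbb E[y\psi(x)]$ within $\theta$. Any $N$ such expectations can be estimated within $\theta$ from $O(\theta^{-8}\log(2N))$ samples, with probability at least $0.99$.*

*Proof.* Hölder's inequality gives $\mathbb E|y\psi|^{4/3}\le\kappa^{4/3}$. Clipping $y\psi$ at $\Lambda=8\kappa^4/\theta^3$ therefore changes its mean by at most $\kappa^{4/3}\Lambda^{-1/3}=\theta/2$. Query the clipped variable divided by $\Lambda$, with tolerance $\theta/(2\Lambda)$. The sample bound follows from Hoeffding's inequality and a union bound. ∎

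## B Moment Sequences with Few Atoms

A *moment sequence with $r$ atoms* is a function on $\mathbb N^N$ of the form $L(\beta)=\sum_{j=1}^rb_ju_j^\beta$, where $b_j\in\mathbb R$ and $u_j\in\mathbb R^N$.

**Lemma B.1.** *Let $L$ be a moment sequence with fewer than $2^q$ atoms, where $q\ge1$ is an integer, and let $0<\rho\le1/(2q)$. If*
$$\Phi(\beta)=\rho^{2\|\beta\|_0}\,|L(\beta)|$$
*attains a positive maximum over $\mathbb N^N$ at $\beta^*$, then $\|\beta^*\|_0\le q-1$.*

*Proof.* Suppose that the support of $\beta^*$ contains a set $W$ of size $q$. For $A\subseteq W$, let $\beta_A$ agree with $\beta^*$ on $A$ and vanish elsewhere. Define a matrix indexed by the subsets of $W$:
$$X_{A,C}=\rho^{|A|-|C|}L(\beta^*+\beta_A-\beta_C)=\sum_jb_j\big(\rho^{|A|}u_j^{\beta_A}\big)\big(\rho^{-|C|}u_j^{\beta^*-\beta_C}\big).$$
The second expression shows that $X$ has rank less than $2^q$. Every diagonal entry equals $L(\beta^*)\ne0$.

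The support of $\beta^*+\beta_A-\beta_C$ is that of $\beta^*$ with $C\setminus A$ removed. Maximality of $\beta^*$ gives
$$|L(\beta^*+\beta_A-\beta_C)|\le\rho^{2|C\setminus A|}|L(\beta^*)| .$$
Since $|A|-|C|+2|C\setminus A|=|A\triangle C|$, every row satisfies
$$\sum_{C\ne A}|X_{A,C}|\le\big((1+\rho)^q-1\big)|L(\beta^*)|\le(\sqrt e-1)|L(\beta^*)|<|X_{A,A}| .$$
So $X$ is strictly diagonally dominant and has rank $2^q$, a contradiction. ∎

**Lemma B.2.** *Let $M(\alpha)=\sum_{j=1}^mc_ju_j^\alpha$, where $\sum_j|c_j|\le1$ and $u_j\in[-1,1]^N$. Suppose that $|\alpha|=t$, $\alpha_i\ge1$ and $|M(\alpha)|\ge\delta>0$. Then there is $\alpha'$ such that*
$$|\alpha'|=t,\qquad\alpha'_i\ge1,\qquad\|\alpha'\|_0\le k,\qquad|M(\alpha')|\ge\eta^t,\qquad\text{where }\eta=\frac{\delta}{3(2t)^{2t}} .$$

*Proof.* Note that $\eta<\delta\le1$. If $t\le k$, take $\alpha'=\alpha$. Otherwise set $\rho=1/(2t)\le1/(2k)$. Assume $i=1$ and write $u_j=(r_j,u_j')$. Define the moment sequence
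$$L(\beta)=\sum_{j:\,|r_j|>\eta}c_jr_j^t\,(\eta u_j'/r_j)^\beta,\qquad\beta\in\mathbb N^{N-1},$$
which has at most $m<2^k$ atoms. Its $j$th term has magnitude at most $|c_j|\,|r_j|^{t-|\beta|}\eta^{|\beta|}$. Since $|r_j|>\eta$ for the retained atoms,
$$|L(\beta)|\le\eta^t\qquad\text{if }|\beta|\ge t.\tag{B.1}$$
Since $|r_j|\le\eta$ for the omitted atoms,
$$\big|L(\beta)-\eta^{|\beta|}M(t-|\beta|,\beta)\big|\le\eta^t\qquad\text{if }|\beta|<t.\tag{B.2}$$
Write $\alpha=(t-|\beta_0|,\beta_0)$, where $|\beta_0|\le t-1$. With $\Phi$ as in Lemma B.1, (B.2) gives
$$\Phi(\beta_0)\ge\rho^{2t}\eta^{t-1}\delta-\eta^t=2\eta^t .$$
By (B.1), $\Phi$ therefore attains its global maximum at some $\beta^*$ in the finite set $\{|\beta|<t\}$. Lemma B.1 gives $\|\beta^*\|_0\le k-1$.

Take $\alpha'=(t-|\beta^*|,\beta^*)$. It has the required degree and support, and (B.2) yields
$$|M(\alpha')|\ge\eta^{|\beta^*|}|M(\alpha')|\ge|L(\beta^*)|-\eta^t\ge\Phi(\beta^*)-\eta^t\ge\eta^t .\qquad∎$$

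The last lemma is needed only for ReLU networks. A bound of this kind for the Frobenius norm is proved in [DK24] using Schur polynomials. We give a direct argument that also covers the entrywise maximum.

**Lemma B.3.** *Let $\|\cdot\|_*$ be the entrywise $\ell_2$ norm or the entrywise $\ell_\infty$ norm. Let $M_t=\sum_{j=1}^rb_ju_j^{\otimes t}$, where $\|u_j\|_*\le1$. For every $t$,*
$$\|M_t\|_*\le\Big(\sum_{l<r}\binom tl2^l\Big)\max_{l<r}\|M_l\|_* .$$
*The factor in parentheses is at most $3^t$, and is at most $(2D)^r$ when $t\le D$.*

*Proof.* Expand $u^{\otimes t}$ one factor at a time. In a term where $l<r$ differences have been chosen so far, split the next factor as $u=(u-u_{l+1})+u_{l+1}$. Stop splitting a term once it has $r$ differences. Such a term vanishes at every atom $u=u_j$.

There are $\binom tl$ terms with exactly $l<r$ differences, and each expands into $2^l$ products. Up to sign and a permutation of modes, each product is $u^{\otimes l'}$ tensored with fixed atoms, for some $l'\le l$. Substituting $u=u_j$, multiplying by $b_j$ and summing over $j$ replaces $u^{\otimes l'}$ by $M_{l'}$. Both norms are multiplicative under tensor products and invariant under permutations of modes, so the triangle inequality gives the claim. ∎

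## C Guarantee for Forward Selection

### C.1 Proof of Theorem 5.1

Write $\Pi=\Pi_J$.

**A neuron correlates with the residual.** By (A.2) and (A.4),
$$\sum_{t=1}^D\|T_t-\Pi^{\otimes t}T_t\|^2\ge\varepsilon^2/4\ge1/D .$$
Fix $t\in[D]$ such that $\Delta=T_t-\Pi^{\otimes t}T_t$ has norm $\sigma\ge1/D$. By (A.3),
$$\sigma^2=\langle\Delta,T_t\rangle\le\sum_j|a_j|\,\|v_j\|\,|\langle\Delta,\bar v_j^{\otimes t}\rangle| .$$
Hence some $j$ satisfies $\|v_j\|\,|\langle\Delta,\bar v_j^{\otimes t}\rangle|\ge\sigma^2$. The inner product has magnitude at most $\sigma$, so $\|v_j\|\ge\sigma$. It follows that
$$|\langle\Delta,v_j^{\otimes t}\rangle|\ge\sigma^{t+1}\ge D^{-D-1}.\tag{C.1}$$

**One coefficient is large.** For $i\in[d]$, let $\zeta_i=\Pi\xi_i$ and $\zeta_{d+i}=\xi_i-\Pi\xi_i$. These $2d$ vectors have norm at most one. For $\alpha\in\mathbb N^{2d}$, write $\zeta^{\otimes\alpha}=\bigotimes_l\zeta_l^{\otimes\alpha_l}$.

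The representation $v_j=\sum_iw_{j,i}(\zeta_i+\zeta_{d+i})$ has coefficients of total magnitude at most $2\sqrt s$. Expanding (C.1) and using the symmetry of $\Delta$, we find $\alpha$ with $|\alpha|=t$ and
$$|\langle\Delta,\zeta^{\otimes\alpha}\rangle|\ge\delta:=D^{-D-1}(2\sqrt s)^{-D}.$$
The tensor $\Delta$ is orthogonal to the range of $\Pi^{\otimes t}$, so $\alpha_{i_0}\ge1$ for some $i_0>d$.

**A coefficient of small support is large.** Every $\alpha'$ of degree $t$ with $\alpha'_{i_0}\ge1$ satisfies $\Pi^{\otimes t}\zeta^{\otimes\alpha'}=0$. For all such $\alpha'$,
$$\langle\Delta,\zeta^{\otimes\alpha'}\rangle=\langle T_t,\zeta^{\otimes\alpha'}\rangle=\sum_jc_{j,t}u_j^{\alpha'},\qquad u_j=\big(\langle\bar v_j,\zeta_l\rangle\big)_{l\le2d}\in[-1,1]^{2d}.$$
Apply Lemma B.2 with the coordinate $i_0$. Its parameter $\eta$ satisfies
$$1/\eta\le3D\,(2D\sqrt s)^D(2D)^{2D}\le(2D\sqrt s)^{4D},$$
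so $\eta^t\ge\sqrt\gamma$. We obtain $\alpha'$ of degree $t$ with $\alpha'_{i_0}\ge1$, with $\|\alpha'\|_0\le\min\{k,t\}\le\ell$, and with $|\langle T_t,\zeta^{\otimes\alpha'}\rangle|\ge\sqrt\gamma$.

**Its variables give the gain.** Let $S=\{i\in[d]:\alpha'_i+\alpha'_{d+i}>0\}$, so that $|S|\le\ell$, and let $\Pi'=\Pi_{J\cup S}$. Every factor of $\zeta^{\otimes\alpha'}$ lies in the range of $\Pi'$. Thus $\zeta^{\otimes\alpha'}$ is fixed by $\Pi'^{\otimes t}$, is annihilated by $\Pi^{\otimes t}$, and has norm at most one. The projectors are nested, so (A.4) gives
$$V(J\cup S)-V(J)\ge\|(\Pi'^{\otimes t}-\Pi^{\otimes t})T_t\|^2\ge\langle T_t,\zeta^{\otimes\alpha'}\rangle^2\ge\gamma .\qquad∎$$

### C.2 Proof of Theorem 5.2

Every set examined by Algorithm 1 has at most $DR$ elements. Set
$$p=(DR+1)^D,\quad\lambda=\frac\gamma{56\kappa^2},\quad n_0=\Big\lceil\frac{40\cdot9^Dp^2}{\lambda^2}\Big\rceil,\quad B=\big\lceil3\log\big(20R(d+1)^\ell\big)\big\rceil .$$

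**Correctness.** Condition on the earlier rounds. By Lemma A.1, each batch estimates a given $V(J\cup S)$ within $\gamma/8$ with probability at least $0.95$. By Hoeffding's inequality, the median fails to do so with probability at most $e^{-B/3}$. There are at most $(d+1)^\ell$ sets in each of at most $R$ rounds. Hence, with probability at least $0.95$, all estimates have error at most $\gamma/8$.

On this event, each update increases $V(J)$ by at least $\gamma/2$. The total increase is at most one, so the stopping rule is triggered within $R$ rounds. At that point every $S$ with $|S|\le\ell$ has true gain less than $\gamma$, and Theorem 5.1 gives $\|f-f_J\|^2<\varepsilon^2/2$.

By Lemma A.1, the final fit satisfies $\|\hat f-f_J\|\le4\kappa\lambda\le\varepsilon/2$ with probability at least $0.95$. The two errors are orthogonal, so $\|\hat f-f\|\le\varepsilon$ with probability at least $9/10$.

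**Complexity.** We have $R=(sD)^{O(D^2)}$, and both $p$ and $n_0$ are $(sD)^{O(D^3)}$. The algorithm uses $(RB+1)n_0$ samples. Apart from reading them, it solves at most $RB(d+1)^\ell+1$ least squares problems, each in time $\mathrm{poly}(n_0)$. Since $\ell\le D=O(\varepsilon^{-2})$, the stated bounds follow.

**Statistical queries.** When $\Sigma=I$, the functions $h_\alpha$ of degree at most $D$ with $\alpha$ supported in $K$ form a known orthonormal basis. By Lemma A.2, we can estimate each coefficient of $f_K$ within $\lambda/\sqrt p$ by one query of tolerance $(sD)^{-O(D^3)}$. This determines $f_K$ within $\lambda$, and $V(K)$ within $3\kappa\lambda\le\gamma/8$. The same analysis applies, with at most $Rp(d+1)^\ell+p$ queries. ∎

## D Guarantee for ReLU Networks

Let $\mu_t$ be the Hermite coefficients of the ReLU. They satisfy $\mu_1=1/2$, $\mu_t=0$ for odd $t\ge3$, and $|\mu_t|=\Theta(t^{-5/4})$ for even $t\ge2$ [DK24, Lemma 3.1]. Fact 3 gives $\sum_tt\mu_t^2\le1$. We have $T_t=\mu_tP_t$, and by (A.1),
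$$\mathbb E[yh_\alpha(x)]=\sqrt{t!/\alpha!}\;\mu_tP(\alpha)\qquad\text{for }|\alpha|=t.\tag{D.1}$$

### D.1 Auxiliary Result

**Lemma D.1.** *Let $\rho=1/(2k+2)$. Suppose that $\alpha_i\ge1$ and that $|\alpha|\le2m$ is even. Then there is $\alpha'$ of even degree at most $8m$ such that*
$$\alpha'_i\ge1,\qquad\|\alpha'\|_0\le k+1,\qquad|P(\alpha')|\ge\rho^{8m}|P(\alpha)| .$$

*Proof.* Consider the moment sequence with $2m$ atoms
$$L(\beta)=\tfrac12\sum_ja_jw_{j,i}\big(w_j^\beta-(-w_j)^\beta\big).$$
It equals $P(e_i+\beta)$ when $|\beta|$ is odd, and vanishes otherwise. Let $A=\max_{|\beta|<2m}|L(\beta)|$, so that $A\ge|P(\alpha)|$. If $A=0$, take $\alpha'=2e_i$. Otherwise, Lemma B.3 gives $|L(\beta)|\le3^{|\beta|}A$ for all $\beta$.

The sequence $\rho^{2|\beta|}L(\beta)$ has the $2m<2^{k+1}$ atoms $\pm\rho^2w_j$. Let $\Phi(\beta)=\rho^{2\|\beta\|_0+2|\beta|}|L(\beta)|$. Since $\rho\le1/4$, we have $\Phi(\beta)\le\rho^{|\beta|}A$ for all $\beta$. At a multi-index attaining $A$, we have $\Phi\ge\rho^{8m-4}A$.

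So $\Phi$ attains a positive maximum at some $\beta^*$, whose degree is odd and at most $8m-4$. Lemma B.1 with $q=k+1$ gives $\|\beta^*\|_0\le k$. Take $\alpha'=e_i+\beta^*$, for which $|P(\alpha')|\ge\Phi(\beta^*)\ge\rho^{8m}A$. ∎

### D.2 Proof of Theorem 5.4

With $\rho$ as in Lemma D.1, set
$$\nu=\frac{\varepsilon}{4\sqrt m\,(2D)^{2m}},\qquad\delta=\frac{\nu}{\sqrt{2m}\,(ms)^m},\qquad\theta=\frac{\rho^{8m}\delta}3 .$$
Steps 1, 2 and 4 use Lemma A.2 on fresh samples, in the first two cases through (D.1). We work on the event that all three succeed, which has probability at least $0.97$.

**Screening.** Let $J^*$ be the union of the supports of the $w_j$, so that $|J^*|\le ms$. An estimate of magnitude at least $2\theta$ in Step 1 implies $P(\alpha)\ne0$. Hence $J\subseteq J^*$.

Conversely, suppose that $|\alpha|\in\mathcal T$ and $|P(\alpha)|\ge\delta$. Each $i$ in the support of $\alpha$ belongs to the support of some $\alpha'$ examined in Step 1 with $|P(\alpha')|\ge3\theta$. This is immediate if $|\alpha|=1$, and follows from Lemma D.1 otherwise. So $\alpha$ is supported in $J$.

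It follows that every entry produced by Step 2 has error at most $\delta$, and that entries with an index outside $J^*$ are exact.

**The subspace.** The rest of the argument follows [DK24]. Let $\hat{\mathbf P}$ be the matrix of Step 3, and let $\mathbf P$ be its population version, which has rank at most $m$. They differ in at most $2m(ms)^{2m}$ entries, so $\|\hat{\mathbf P}-\mathbf P\|\le\nu$. The $(m+1)$st singular value of $\hat{\mathbf P}$ is therefore at most $\nu$.

Fix a unit vector $v\perp U$, and let $P_t[v]$ be the contraction of $P_t$ with $v$ in one mode. Then $\|P_t[v]\|\le2\nu$ for all $t\in\mathcal T$. Apply Lemma B.3 to the $2m$ atoms $\pm w_j$ with weights $\pm a_j\langle w_j,v\rangle/2$. Their $l$th moment tensor is $P_{l+1}[v]$ for odd $l$, and zero for even $l$. For $t=1$ and for all even $t$ with $2\le t\le D$, we obtain
$$\|P_t[v]\|\le2\nu(2D)^{2m}=\frac{\varepsilon}{2\sqrt m}.$$

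Let $\Pi$ be the projector onto $U$. The flattening of $P_t$ has rank at most $m$, so applying $I-\Pi$ in one mode gives a tensor of squared norm at most $\varepsilon^2/4$. In the semidefinite order, $I-\Pi^{\otimes t}$ is at most the sum of these $t$ single-mode projectors. Consequently,
$$\sum_{t=1}^D\|T_t-\Pi^{\otimes t}T_t\|^2\le\frac{\varepsilon^2}4\sum_tt\mu_t^2\le\frac{\varepsilon^2}4 .$$
Together with (A.2), this shows that the projection in Step 4 has squared error at most $\varepsilon^2/2$. In an orthonormal basis of $U$, it has at most $(D+1)^m$ Hermite coefficients. Estimating each within $\varepsilon/(2(D+1)^{m/2})$ adds at most $\varepsilon^2/4$ to the squared error.

**Complexity.** All required accuracies are at least $(ms/\varepsilon)^{-O(m)}$. Step 1 estimates at most $(9md)^{k+1}$ quantities. The later steps involve $(ms/\varepsilon)^{O(m)}$ quantities, since only entries indexed by $J$ are stored. The sample and time bounds follow from Lemma A.2. ∎

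## E Lower Bounds

### E.1 Proof of Theorem 3.1

For each $S\subseteq[d]$ of size $q$, we construct $f_S\in\mathcal F(m,s)$ that depends only on the variables in $S$ and satisfies
$$|f_S|\le1,\qquad\|f_S\|>2\varepsilon,\qquad\mathbb E_{x_i}f_S=0\ \text{ for every }i\in S.\tag{E.1}$$
Here $\mathbb E_{x_i}$ integrates $x_i$ with the other coordinates held fixed.

**Case (a).** Let
$$f_S(x)=\frac1{2\sqrt k}\prod_{i\in S}\sin x_i .$$
Fix $i_0\in S$. Expand the sines into exponentials and pair opposite sign vectors. This gives
$$\prod_{i\in S}\sin x_i=\pm2^{1-k}\sum_{b\in\{\pm1\}^S,\ b_{i_0}=1}\Big(\prod_{i\in S}b_i\Big)\,g\Big(\sum_{i\in S}b_ix_i\Big),$$
where $g=\cos$ for even $k$ and $g=\sin$ for odd $k$. So $f_S$ has $2^{k-1}\le m$ neurons, with input weights $b/\sqrt k$, activation $r\mapsto g(\sqrt k\,r)/\sqrt k$, and output weights $\pm2^{-k}$. It lies in $\mathcal F(m,s)$ because $k\le s$. Since $(2-2e^{-2})^k\ge k$,
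$$\|f_S\|^2=\frac1{4k}\Big(\frac{1-e^{-2}}2\Big)^k\ge4^{-k-1}\ge\frac1{16m^2}.$$
This proves (E.1).

**Case (b).** Let $\omega=\sqrt{2\log(4q)}$ and $c=e^{-\omega^2/2}=1/(4q)$. Define
$$G_S=\prod_{l\in S}\big(e^{\mathrm i\omega x_l}-c\big),\qquad f_S=\frac{\mathrm{Re}\,G_S}{2\omega\sqrt q}=\sum_{A\subseteq S}\frac{(-c)^{q-|A|}}2\cdot\frac{\cos(\omega\sum_{l\in A}x_l)}{\omega\sqrt q}.$$
This network has $2^q\le m$ neurons, with input weights $\mathbf 1_A/\sqrt q$ and a 1-Lipschitz activation. Its output weights have total magnitude $(1+c)^q/2\le1$. Hence $f_S\in\mathcal F(m,s)$ and $|f_S|\le1$. Each factor of $G_S$ has mean zero, and
$$\mathbb E(\mathrm{Re}\,G_S)^2=\tfrac12\big[(1-c^2)^q+(c^4-c^2)^q\big]\ge\tfrac7{16}.$$
So $\|f_S\|\ge0.23/\sqrt{q\log(4q)}>2\varepsilon$, which proves (E.1).

**Counting queries.** We use the argument of [Szö09]. By the last property in (E.1), the functions $f_S$ are pairwise orthogonal. Let $\mathbb E_S$ refer to labels in $\{\pm1\}$ with conditional mean $f_S$, and let $\mathbb E_0$ refer to independent uniform labels. For any query $\phi$,
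$$\mathbb E_S\phi-\mathbb E_0\phi=\mathbb E[f_S\psi],\qquad\psi=\tfrac12\big(\phi(\cdot,1)-\phi(\cdot,-1)\big).$$
By Bessel's inequality, this difference exceeds $\tau$ in magnitude for at most $\tau^{-2}$ sets $S$.

Let the oracle answer $\mathbb E_0\phi$ whenever that answer is valid, and fix the randomness of the learner. For all but $Q/\tau^2$ sets $S$, the learner receives the same answers and outputs the same hypothesis. That hypothesis is within $\varepsilon$ of at most one $f_S$. Averaging over $S$ and over the randomness gives $\frac23\binom dq\le Q/\tau^2+1$. ∎

### E.2 Proof of Proposition 3.2

We are given examples $(b,y_0)$, where $b$ is uniform on $\{\pm1\}^d$ and $y_0\in\{\pm1\}$. Either $\mathbb E[y_0\mid b]=\frac12\prod_{i\in S}b_i$ for some $S$ of size $k$, or $\mathbb E[y_0\mid b]=0$.

Independently for each $i$, draw $z_i\sim\mathcal N(0,1)$. Set $x_i=z_i$ with probability $(1+b_i\sin z_i)/2$, and $x_i=-z_i$ otherwise. Given $b_i$, the density of $x_i$ relative to the standard Gaussian is $1+b_i\sin x_i$. Hence $x\sim\mathcal N(0,I)$, and given $x$, the bits $b_i$ are independent with means $\sin x_i$.

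Let $y$ be $y_0$ times an independent sign of mean $1/\sqrt k$. In the first case, $\mathbb E[y\mid x]$ is the function $f_S$ of case (a). In the second case it is zero.

Run the learner on the transformed examples, and clip its output to $[-1,1]$ to obtain $\hat f$. Clipping does not increase the error. In the first case, with probability at least $2/3$,
$$\mathbb E[y\hat f(x)]\ge\|f_S\|^2-\varepsilon\|f_S\|\ge\frac1{32m^2}.$$
In the second case this expectation is zero. The two cases can therefore be distinguished with constant advantage using $O(m^4)$ further examples. ∎
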